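\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hx}{\hat{x}}
\newcommand{\xs}{x_\star}

\begin{document}

\title{\bf A Short Convergence Proof for the\\
Single-call Polyak-Type Extragradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Li's theorem that, under a delayed critical
condition, the single-call Polyak extragradient method has an $O(1/K)$
squared residual for monotone operators and converges linearly for strongly
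monotone ones. Applying Pythagoras' theorem to both sides of the condition
turns it into one scalar inequality, which supplies every stepsize estimate
needed. The original constants are retained. The argument also gives linear
convergence without a stepsize restriction, and it enlarges the guaranteed
range of constant stepsizes for Lipschitz operators more than fourfold.
\end{abstract}

\noindent\textbf{Keywords:} Extragradient methods; Polyak step-sizes;
single-call methods; hyperplane projection; relative error
\vspace{.2cm}

\noindent\textbf{Mathematics Subject Classification} 65K15, 47H05, 90C33

\section{Introduction}

Smooth convex minimization and convex-concave saddle point problems lead to an
equation $F(\xs)=0$ with a monotone operator $F:\R^d\to\R^d$. Korpelevich's
extragradient method \cite{Kor} solves it with two evaluations of $F$ per
iteration, one to extrapolate and one to correct. Popov's method \cite{Pop}
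extrapolates with a stored value and needs only one.

The length of the correction can be chosen by projecting onto a hyperplane
that separates the iterate from the solutions, as in Iusem and Svaiter
\cite{IS} and Solodov and Svaiter \cite{SS}. Yoon, Choudhury, Greenberg and
Loizou \cite{YCGL} interpreted this choice as a Polyak stepsize and analyzed
the resulting two-call method, PolyakEG. Li \cite{Li} then introduced the
single-call version SPolyakEG. Write $\gamma_k$ for its extrapolation stepsize,
$\alpha_k$ for its Polyak stepsize, and $g_k$ for the value of $F$ at its
$k$th extrapolation point. The main result of \cite{Li}, Theorems 4.9 and 4.10
there, assumes the delayed critical condition
$\|g_k-g_{k-1}\|\le A\|g_{k-1}\|$ with $0<A<1$. It states that
\begin{equation}\label{eq:sublinear}
  \min_{0\le k\le K}\|g_k\|^2
  \le\frac{(1+A)^2\|x_0-\xs\|^2}{\underline{\gamma}^2(K+1)}
\end{equation}
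if $F$ is monotone and $\gamma_k\ge\underline{\gamma}>0$, and that
\begin{equation}\label{eq:linear}
  \|x_{k+1}-\xs\|^2
  \le\Bigl(1-\frac{2\gamma_k\mu}{(1+A)^2}\Bigr)\|x_k-\xs\|^2
\end{equation}
if $F$ is $\mu$-strongly monotone and $2\gamma_k\mu\le A(1-A)$.

The proof in \cite{Li}, the only one we know for SPolyakEG, is a chain of
elementary estimates. It compares $\|g_k\|$ with $\|g_{k-1}\|$, bounds
$\langle g_k,g_{k-1}\rangle$ from below in two different ways, and absorbs an
error term created by Young's inequality. Verifying the condition for Lipschitz
operators takes, in addition, the reverse norm comparison and an upper bound on
$\alpha_k$. The two-call analysis \cite[Lemma 3.2 and Theorem 3.4]{YCGL}
likewise uses an inner product estimate and Young's inequality with a tuned
parameter. This suggests a question:
\begin{quote}
  Can a single inequality take the place of these separate estimates,
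  with no loss in the constants?
\end{quote}

We show that it can. The Polyak stepsize is defined so that $\alpha_kg_k$ is
the orthogonal projection of $\gamma_kg_{k-1}$ onto the line spanned by $g_k$.
The vectors $g_{k-1}-g_k$ and $g_{k-1}$ have the same component perpendicular
to this line. Since $A<1$, that component may be deleted from both sides of the
delayed critical condition, and what remains is
\[
  |\alpha_k-\gamma_k|\le A|\alpha_k|.
\]
In other words, the stepsizes satisfy the same relative error bound as the
operator values.

The note contains the following results.
\begin{itemize}
  \item We prove \eqref{eq:sublinear} and \eqref{eq:linear} from one
  orthogonality relation. The inner product estimates, the comparisons of
  consecutive norms and the absorption argument are no longer needed.
  \item The same proof gives a linear rate for every $\gamma_k>0$ at which the
  delayed critical condition holds.
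  \item The same relation verifies the condition for $L$-Lipschitz operators.
  It allows constant stepsizes up to $7/(16L)$, whereas the condition in
  \cite{Li} requires $\gamma<0.102/L$.
\end{itemize}

Several ingredients are known. The delayed critical condition is a relative
error criterion of the kind introduced in \cite{SS}, and
Theorem~\ref{thm:fejer} is the usual descent inequality for hyperplane
projection methods. The bound $\alpha_k\ge\gamma_k/(1+A)$ appears in
\cite{YCGL,Li}. The second bound in Lemma~\ref{lem:key} is the familiar fact
that a relative error $A$ turns a vector by at most $\arcsin A$; see \cite{HS}
for a treatment of such criteria from the viewpoint of descent methods. The
combination of two squares in Theorem~\ref{thm:linear} follows Alves, Monteiro
and Svaiter \cite{AMS}. Our contribution is to derive the whole analysis from
the identity \eqref{eq:pyth} below. No proof relies on a cited result.

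\section{Preliminaries}

We work in $\R^d$ with its Euclidean inner product and norm. The operator
$F:\R^d\to\R^d$ is assumed to have a zero, and $\xs$ is any one of its zeros.

\begin{definition}[$L$-Lipschitz continuity]
Given $L>0$, we call $F$ $L$-Lipschitz if $\|F(x)-F(y)\|\le L\|x-y\|$ for all
$x,y$.
\end{definition}

\begin{definition}[Monotonicity and strong monotonicity]
Suppose that
\begin{equation}\label{eq:mono}
  \langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\text{for all }x,y.
\end{equation}
We call $F$ monotone if this holds with $\mu=0$, and $\mu$-strongly monotone if
it holds with $\mu>0$.
\end{definition}

\section{The single-call Polyak-type extragradient algorithm}

\subsection{The iteration}

Given $x_0\in\R^d$ and stepsizes $\gamma_k>0$, set $g_{-1}=F(x_0)$.
Algorithm~1 of \cite{Li}, including its starting step, reads for $k\ge0$
\begin{equation}\tag{SPolyakEG}
\begin{aligned}
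  \hx_k&=x_k-\gamma_kg_{k-1}, &\qquad g_k&=F(\hx_k),\\
  \alpha_k&=\frac{\langle g_k,x_k-\hx_k\rangle}{\|g_k\|^2},
  &\qquad x_{k+1}&=x_k-\alpha_kg_k.
\end{aligned}
\end{equation}
When $g_k=0$ the method stops at the solution $\hx_k$. As in \cite{Li}, we
therefore assume $g_k\neq0$.

\subsection{The Polyak step-size as an orthogonal projection}

The definition of $\alpha_k$ says exactly that
\begin{equation}\label{eq:orth}
  \langle g_k,\,x_{k+1}-\hx_k\rangle=0.
\end{equation}
Put $r_k=\|x_{k+1}-\hx_k\|$. Since
$\gamma_kg_{k-1}=x_k-\hx_k=(x_{k+1}-\hx_k)+\alpha_kg_k$, Pythagoras' theorem
gives
\begin{equation}\label{eq:pyth}
  \|\gamma_kg_{k-1}-t\,g_k\|^2=r_k^2+(\alpha_k-t)^2\|g_k\|^2
  \qquad\text{for every }t\in\R.
\end{equation}

\section{Convergence analysis}

The convergence rates use \eqref{eq:pyth} at $t=0$ and $t=\gamma_k$.
Section~\ref{sec:lip}, on which the rates do not depend, uses it once more at
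$t=\alpha_k+\gamma_{k+1}$.

\subsection{Delayed critical condition}

\begin{assumption}[Delayed critical condition]\label{ass:dcc}
For a fixed $A\in(0,1)$ and all $k\ge0$,
\begin{equation}\label{eq:dcc}
  \|g_k-g_{k-1}\|\le A\|g_{k-1}\|.
\end{equation}
\end{assumption}

Assumption 4.1 of \cite{Li} is written for $k\ge1$. The case $k=0$ is, however,
included in Theorem~4.3 there and used in the proof of Theorem~4.9.
Section~\ref{sec:scalar} shows that \eqref{eq:sublinear} is false without it.
Our one-step estimates need \eqref{eq:dcc} only at the step in question.

\begin{lemma}[Scalar form of the condition]\label{lem:key}
At any index $k$, inequality \eqref{eq:dcc} is equivalent to
\begin{equation}\label{eq:key}
  (1-A^2)\,r_k^2+(\alpha_k-\gamma_k)^2\|g_k\|^2\le A^2\alpha_k^2\|g_k\|^2,
\end{equation}
and it implies
\begin{equation}\label{eq:bounds}
  \alpha_k\ge\frac{\gamma_k}{1+A},
  \qquad
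  \alpha_k^2\|g_k\|^2\ge(1-A^2)\|x_k-\hx_k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Multiply \eqref{eq:dcc} by $\gamma_k$ and square. By \eqref{eq:pyth} at
$t=\gamma_k$ and $t=0$, the result is
\[
  r_k^2+(\alpha_k-\gamma_k)^2\|g_k\|^2
  \le A^2\bigl(r_k^2+\alpha_k^2\|g_k\|^2\bigr),
\]
which is \eqref{eq:key}. Dropping the first term of \eqref{eq:key} gives
$|\alpha_k-\gamma_k|\le A|\alpha_k|$. As $\gamma_k>0$ and $A<1$, this forces
$\alpha_k>0$, and then $\gamma_k\le(1+A)\alpha_k$. Dropping the second term
instead, and substituting $r_k^2=\|x_k-\hx_k\|^2-\alpha_k^2\|g_k\|^2$, gives
the other bound.
\end{proof}

\subsection{Sufficient conditions for Lipschitz operators}\label{sec:lip}

\begin{theorem}[Sufficient condition]\label{thm:lip}
Let $F$ be $L$-Lipschitz and $0<A<1$. Assumption~\ref{ass:dcc} holds if
$L\gamma_0\le A$ and
\begin{equation}\label{eq:steps}
  L^2\Bigl(\gamma_{k+1}^2+\frac{A^2\gamma_k^2}{(1-A^2)^2}\Bigr)\le A^2
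  \qquad\text{for all }k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
First, $\|g_0-g_{-1}\|\le L\|\hx_0-x_0\|=L\gamma_0\|g_{-1}\|\le A\|g_{-1}\|$.
Now let \eqref{eq:dcc} hold at index $k$. The concave quadratic
$s\mapsto A^2s^2-(s-\gamma_k)^2$ has maximum $A^2\gamma_k^2/(1-A^2)$, so
\eqref{eq:key} gives $r_k\le A\gamma_k\|g_k\|/(1-A^2)$. Since
$\hx_{k+1}-\hx_k=\gamma_kg_{k-1}-(\alpha_k+\gamma_{k+1})g_k$, we get from
\eqref{eq:pyth} and \eqref{eq:steps}
\[
  \|g_{k+1}-g_k\|^2\le L^2\|\hx_{k+1}-\hx_k\|^2
  =L^2\bigl(r_k^2+\gamma_{k+1}^2\|g_k\|^2\bigr)\le A^2\|g_k\|^2.
  \qedhere
\]
\end{proof}

\begin{remark}\label{rem:const}
Theorem 4.3 of \cite{Li} assumes
$L\bigl(\gamma_{k+1}+2\gamma_k/(1-A)\bigr)\le A$ in place of \eqref{eq:steps}.
That hypothesis implies \eqref{eq:steps}, because $A/(1-A^2)\le2/(1-A)$. For a
constant stepsize it requires
$L\gamma\le A(1-A)/(3-A)\le5-2\sqrt6<0.102$, whereas \eqref{eq:steps} becomes
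\[
  L\gamma\le\frac{A(1-A^2)}{\sqrt{1-A^2+A^4}}.
\]
At $A=3/5$ the right side exceeds $7/16$. We do not claim that this range is
optimal.
\end{remark}

\subsection{Fej\'er descent and the sublinear rate}

Write $D_k=\|x_k-\xs\|^2-\|x_{k+1}-\xs\|^2$.

\begin{theorem}[Fej\'er-type descent]\label{thm:fejer}
Let $F$ satisfy \eqref{eq:mono} with $\mu\ge0$. If $\alpha_k\ge0$, and in
particular if \eqref{eq:dcc} holds at index $k$, then
\begin{equation}\label{eq:fejer}
  D_k\ge\alpha_k^2\|g_k\|^2+2\alpha_k\mu\|\hx_k-\xs\|^2.
\end{equation}
\end{theorem}

\begin{proof}
Squaring $x_k-\xs=(x_{k+1}-\xs)+\alpha_kg_k$ and using \eqref{eq:orth} gives
$D_k=\alpha_k^2\|g_k\|^2+2\alpha_k\langle g_k,\hx_k-\xs\rangle$. Apply
\eqref{eq:mono} to $\hx_k$ and $\xs$.
\end{proof}

The case $\mu=0$ is the inequality of \cite[Theorem 4.7]{Li}, since
$\alpha_k^2\|g_k\|^2=\alpha_k\gamma_k\langle g_k,g_{k-1}\rangle$.

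\begin{theorem}[Sublinear rate]\label{thm:sublinear}
If $F$ is monotone, Assumption~\ref{ass:dcc} holds and
$\gamma_k\ge\underline{\gamma}>0$ for all $k$, then \eqref{eq:sublinear} holds
for every $K\ge0$.
\end{theorem}

\begin{proof}
By \eqref{eq:bounds} and \eqref{eq:fejer},
\[
  \frac{\underline{\gamma}^2}{(1+A)^2}\sum_{k=0}^K\|g_k\|^2
  \le\sum_{k=0}^K\alpha_k^2\|g_k\|^2
  \le\sum_{k=0}^KD_k\le\|x_0-\xs\|^2.
  \qedhere
\]
\end{proof}

\subsection{Linear convergence under strong monotonicity}

\begin{theorem}[Linear rate]\label{thm:linear}
If $F$ is $\mu$-strongly monotone and \eqref{eq:dcc} holds at index $k$, then
\[
  \|x_{k+1}-\xs\|^2\le(1-q_k)\|x_k-\xs\|^2,
  \qquad
  q_k=\frac{2\gamma_k\mu}{1+A+2\gamma_k\mu/(1-A^2)}\in(0,1).
\]
In particular, \eqref{eq:linear} holds whenever
$2\gamma_k\mu\le A(1-A)(1+A)^2$, and hence whenever $2\gamma_k\mu\le A(1-A)$.
\end{theorem}

\begin{proof}
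Put $u=x_k-\hx_k$, $v=\hx_k-\xs$, $a=1-A^2$ and $b=2\gamma_k\mu/(1+A)$. By
\eqref{eq:fejer} and \eqref{eq:bounds},
\[
  D_k\ge a\|u\|^2+b\|v\|^2
  =\frac{ab\,\|u+v\|^2+\|au-bv\|^2}{a+b}
  \ge\frac{ab}{a+b}\,\|x_k-\xs\|^2,
\]
and $ab/(a+b)=q_k$. If $2\gamma_k\mu\le A(1-A)(1+A)^2$, the denominator of
$q_k$ is at most $1+A+A(1+A)=(1+A)^2$.
\end{proof}

Iterating Theorem~\ref{thm:linear} gives the following statement, which
contains \cite[Corollary 4.11]{Li}.

\begin{corollary}\label{cor:linear}
Let $F$ be $\mu$-strongly monotone and let Assumption~\ref{ass:dcc} hold with
$\gamma_k\equiv\gamma$. Then $\|x_k-\xs\|^2\le(1-q_0)^k\|x_0-\xs\|^2$ for all
$k\ge0$. If $2\gamma\mu\le A(1-A)$, then $1-q_0\le1-2\gamma\mu/(1+A)^2$.
\end{corollary}

\begin{remark}[Comparison with PolyakEG]
Outside Section~\ref{sec:lip}, the vector $g_{k-1}$ enters only through
$x_k-\hx_k=\gamma_kg_{k-1}$ and \eqref{eq:dcc}. Replacing it by $F(x_k)$
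therefore proves Theorems~\ref{thm:sublinear} and~\ref{thm:linear} for PolyakEG
under the critical condition of \cite{YCGL} with $A<1$.
\end{remark}

Table~\ref{tab:comparison} lists what each analysis of SPolyakEG uses and what
it yields.

\begin{table}[H]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\caption{The two analyses of SPolyakEG.}
\label{tab:comparison}
\begin{tabular}{lcc}
\toprule
 & Li \cite{Li} & This note\\
\midrule
Comparisons of $\|g_k\|$ with $\|g_{k-1}\|$ & two & none\\
Lower bounds on $\langle g_k,g_{k-1}\rangle$ & two & replaced by \eqref{eq:key}\\
Upper bound on $\alpha_k$ & used & not used\\
Passage from $\hx_k$ to $x_k$ & tuned Young inequality, absorption
  & one completed square\\
\midrule
Constant in the residual bound & $(1+A)^2$ & $(1+A)^2$\\
Extra restriction for a linear rate & $2\gamma_k\mu\le A(1-A)$ & none\\
Constant stepsizes covered & $L\gamma\le5-2\sqrt6$ & $L\gamma\le7/16$\\
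\bottomrule
\end{tabular}
\end{table}

\section{Examples}

\subsection{A scalar equation}\label{sec:scalar}

This example shows why Assumption~\ref{ass:dcc} must include $k=0$. Take
$F(x)=x$ on $\R$, $x_0=1$, $\gamma_0>2$, and
$\gamma_k=\underline{\gamma}=A=1/2$ for $k\ge1$. In one dimension
\eqref{eq:orth} gives $x_{k+1}=\hx_k$, so $g_k=2^{-k}(1-\gamma_0)$ for $k\ge0$,
and \eqref{eq:dcc} holds for all $k\ge1$. Inequality \eqref{eq:sublinear} would
read $4^{-K}(\gamma_0-1)^2\le9/(K+1)$, which fails for any given $K$ once
$\gamma_0$ is large. Here $\alpha_0<0$ and $|x_1|>|x_0|$, so the sign condition
in Theorem~\ref{thm:fejer} cannot be dropped either.

\subsection{A convex-concave min-max problem}

The experiment in \cite[Section 5.2]{Li} uses
$F(\theta,\phi)=(\theta+\phi,\phi-\theta)$ and $\gamma=0.3$. Here $L=\sqrt2$
and $\mu=1$, so neither stepsize condition of \cite{Li} holds for any $A$.
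Since $L\gamma<7/16$, Theorem~\ref{thm:lip} and Remark~\ref{rem:const} give
Assumption~\ref{ass:dcc} with $A=3/5$. Corollary~\ref{cor:linear} then applies
with $q_0=48/203$ and yields $\|x_k\|^2\le0.77^k\|x_0\|^2$.

\section{Conclusion}

Splitting the extrapolation step along $g_k$ and perpendicular to it turns the
delayed critical condition into the scalar inequality \eqref{eq:key}. Its two
terms give the two bounds \eqref{eq:bounds}, and inserting these into the
standard descent inequality gives both convergence rates of SPolyakEG. The same
splitting computes the distance between consecutive extrapolation points
exactly, which accounts for the wider stepsize range.

\end{document}
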